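# A Cubic Law for the Query Cost of Word-level Adversarial Textual Attack under Reversible Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A word-level attack tries to find a misclassified text near its input with few queries to the victim model. Existing guarantees require a nearly submodular objective or independent words. We determine the worst-case cost of this search, up to logarithmic factors, in a setting that requires neither. We assume that the input is drawn from a distribution for which the one-word substitution process is reversible. We consider inputs on which a random run of substitutions, of geometric length with mean $t$, ends in a misclassified text with probability at least $p$. For every integer $2\le k\le\sqrt t$, we give a local search that sees only labels and changes $\tilde O(t/k)$ words. In expectation it uses $\tilde O(k^3/p)$ queries and $\tilde O(k)$ rounds, whatever the victim, text length and vocabulary. We then prove that both costs are necessary. For $\mathrm{polylog}(t/p)\le k\le\sqrt t$ and $p$ below a constant, we construct languages with very large vocabularies, and victims, on which changing at most $t/k$ words takes $\tilde\Omega(k^3/p)$ queries. With polynomially many queries, it also takes $\tilde\Omega(k)$ rounds.

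## I. Introduction

Small changes to an input can alter the prediction of a deep network [1]. For text, a common way to find such changes is to list substitutes for each word and then search over their combinations [2], [3]. The search usually treats the victim as a black box. It is judged by how many queries it makes and how many words it changes.

Liu, Lu, Chen and Tang [4] studied this search as a combinatorial optimization problem. Their local search reaches high success rates with far fewer queries than population-based methods. They also bound the quality of a local optimum, with an error term governed by the distance of the objective from submodularity. Two issues remain.

First, the success of local search is largely unexplained, since only one of the 300 objectives examined in [4] was submodular. Second, it is not known how many queries a given number of changed words should cost. Long inputs and label-only feedback, both proposed as future directions in [4], make this question more pressing.

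Some promise is needed, because a victim may hide a single adversarial example anywhere. We use the promise that undirected editing works: about $t$ random substitutions fool the victim with probability at least $p$. The baseline attack then changes about $t$ words and makes about $1/p$ queries. We ask what it costs to change $k$ times fewer words.

For reversible substitution processes, and inputs drawn from their stationary distribution, the worst-case answer is a factor of about $k^3$.

1. We give a local search that changes $\tilde O(t/k)$ words, using $\tilde O(k^3/p)$ expected queries in $\tilde O(k)$ expected rounds, for $2\le k\le\sqrt t$ (Theorem 1). It assumes nothing about the victim beyond the promise, and nothing about the mixing time of the process.
2. We prove matching lower bounds on queries and rounds, for $\mathrm{polylog}(t/p)\le k\le\sqrt t$ and small $p$ (Theorem 2). They apply to attacks with unlimited computation and complete knowledge of the language. They hold at every text length above a constant multiple of $t/k$, provided the vocabulary may be very large.

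Unlike the bound in [4], our guarantee concerns random inputs and compares the attack with random editing. It does not approximate the best adversarial example for each input.

Section II reviews earlier work. Section III formulates the problem, presents the algorithm, and states and proves the bounds. Section IV discusses their scope.

## II. Related Work

Guarantees for word substitution have mainly come from submodularity. Lei *et al.* [5] identify network classes with submodular attack objectives, and Liu *et al.* [4] treat general objectives through the submodularity index.

The closest work is on *computational concentration of measure*, introduced by Mahloujifar and Mahmoody [6]. Etesami, Mahloujifar and Mahmoody [7] consider a product distribution on $n$ coordinates and a target set of measure $\varepsilon$. With probability $1-\delta$, they reach the set by changing $O(\sqrt{n\ln(1/\varepsilon\delta)})$ coordinates, in time $\mathrm{poly}(n/\varepsilon\delta)$. We borrow their idea of tracking multiplicative changes in a success probability.

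Their extension to dependent processes counts interventions, after which later coordinates are sampled afresh, so it does not bound the number of changed words. Their lower bounds cover attacks that are non-adaptive or query only nearby points. Beigi *et al.* [8] extend the theory to transport from product measures, including Gaussians. To our knowledge, no earlier work gives a tight trade-off between queries and distance for unrestricted attacks on reversible processes.

The bound of Varopoulos [9] and Carne [10] implies that a set reached by a reversible walk in $t$ steps typically lies within about $\sqrt t$ steps. It does not give an efficient way to find the short path. Steinerberger [11] finds paths by descending a Dirichlet eigenvector, which has no spurious local optima, but computing it uses the whole graph. Random-walk attacks on watermarks [12] and random-walk search [13] seek some target state without controlling its distance.

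Our comparison rule is a sequential test in the sense of Wald [14], related to Bernoulli races [15]. Its acceptance probability has the form of the Scharfetter–Gummel flux [16]. Our analysis uses a weighted estimate in the style of Agmon [17]. The hard language is a homology cover of a graph of large girth, a construction used in metric geometry by Arzhantseva, Guentner and Špakula [18].

## III. Methods

### A. Problem Formulation

Let $\Omega$ be a finite set of texts with $n$ words, and let $\pi$ be a distribution on $\Omega$ with full support. The distance between two texts is the number of positions at which they differ.

**Definition 1.** A *reversible substitution kernel* is a Markov kernel $P$ on $\Omega$ that changes at most one word per step and satisfies $\pi(x)P(x,y)=\pi(y)P(y,x)$ for all $x,y$.

For example, group the words into synonym classes, pick a random position, and resample its word within its class from the conditional distribution under $\pi$. This is an idealized masked language model. We do not require $P$ to be irreducible.

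The victim determines an arbitrary set $T\subseteq\Omega$ of misclassified texts. An attack receives $x\sim\pi$ and may sample from $P$. A *query* reveals whether a chosen text belongs to $T$. A *round* is a batch of queries chosen before any of them is answered. We require an attack to query its output, which costs at most one extra query.

For real $s\ge1$, the kernel of a run of geometric length with mean $s$ is
$$R_s=\sum_{j\ge1}\frac1s\Big(1-\frac1s\Big)^{j-1}P^j .$$
It is also reversible with respect to $\pi$.

**Definition 2.** The *vulnerability* of $x$ at horizon $t$ is $h(x)=R_t(x,T)$.

Our promise is $h(x)\ge p$.

### B. The Local Search Algorithm

Fix integers $t$ and $k$ with $2\le k\le\sqrt t$, and $p,\delta\in(0,1)$. The algorithm proposes moves from the kernel $K$ and climbs the smoothed objective $g$, where
$$K=R_{t/k^2},\qquad g=k^{-2}\mathbf 1_T+(1-k^{-2})h .$$

The subroutine $\mathrm{Trial}(y)$ makes one query. With probability $k^{-2}$ it queries $y$, and otherwise it queries a sample from $R_t(y,\cdot)$. It returns 1 if that text is in $T$ and 0 otherwise, so its mean is $g(y)$. Set
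$$\ell=\ln\frac{8k}{p\delta},\qquad M=\Big\lceil\frac{32k^2\ell}{p}\Big\rceil,\qquad L=4k+\Big\lceil\log_2\frac{4M}{\delta}\Big\rceil .$$

**Algorithm 1: Local Search with Sequential Comparisons**

```
1  X ← x;  if X ∈ T then return X
2  repeat at most M times, giving up after ⌈4kℓ⌉ accepted moves
3      draw Y from K(X, ·)                        /* proposal */
4      s ← Trial(Y)                               /* comparison */
5      while 0 < s < L do
6          with probability 1/2:  s ← s + Trial(Y)
7          otherwise:             s ← s − Trial(X)
8      if s = L then                              /* accepted move */
9          X ← Y;  if X ∈ T then return X
```

The algorithm never estimates $g(X)$ or $g(Y)$. It abandons a proposal as soon as the score $s$ is zero, so most comparisons are short.

The first lemma shows that smoothing removes the traps of local search: every local maximum of $g$ with positive value is an adversarial example.

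**Lemma 1.** We have $Kg-g\ge g/k^2$ outside $T$, and $Kg-g\ge-1/k^2$ on $T$.

*Proof.* Sum a geometric number, with mean $k^2$, of independent geometric variables with mean $t/k^2$. The result is geometric with mean $t$. Conditioning on whether there is exactly one summand gives $R_t=k^{-2}K+(1-k^{-2})KR_t$. Hence $Kg=h$, and $Kg-g=(h-\mathbf 1_T)/k^2$. Finally, $h\ge g$ outside $T$. ∎

### C. Query Bounds

**Theorem 1.** Let $P$ be any reversible substitution kernel and $T$ any subset of $\Omega$. With the parameters above, there is a bound $B=O(\ell^2t/k)$ such that, over $x\sim\pi$ and the randomness of Algorithm 1,
$$\Pr\big[h(x)\ge p\text{ and no text of }T\text{ within distance }B\text{ of }x\text{ is returned}\big]\le\delta .$$
The algorithm can be implemented with $O(\ell^2k^3/p)$ expected queries and $O(\ell^3k)$ expected rounds. All implicit constants are absolute.

**Theorem 2.** There are absolute constants $C,c>0$ with the following property. Let $t,k,n,Q$ be positive integers, let $0<p\le c$, and put $\Lambda=\ln(t/p)$. Assume
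$$C\Lambda^2\le k\le\sqrt t,\qquad n\ge Ct/k .$$
Then there are a set $\Omega$ of $n$-word texts over a finite vocabulary, a reversible substitution kernel with $\pi$ uniform, and a random set $T$, such that $\Pr[h(x)\ge p]\ge0.99$. Moreover, an attack with at most $Q$ queries finds a text of $T$ within distance $t/k$ of $x$ with probability at most $0.01$ if either

- (a) $Q\le c\,k^3/(p\Lambda^4)$, or
- (b) it uses at most $c\,k/\ln(Qt)$ rounds.

This holds even if the attack knows $\Omega$, $P$ and the law of $T$, and has unlimited computation.

The proofs are given in Sections III-D and III-E. Theorem 2 also covers attacks that see confidence scores, since the victim may report the score $\mathbf 1_T$.

To compare the theorems, take $\delta=0.01$ and run Algorithm 1 with $k$ enlarged by a factor $O(\Lambda^2)$, so that $B\le t/k$. Markov's inequality turns its expected costs into fixed budgets with constant success probability. Thus, for a large constant $C'$ and $C'\Lambda^2\le k\le\sqrt t/(C'\Lambda^2)$, the worst-case query complexity is $k^3/p$ up to powers of $\Lambda$. With polynomially many queries, the round complexity is $k$ up to such powers.

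Two examples explain the hypotheses of Theorem 1.

- The range of $k$ cannot extend beyond order $\sqrt t$. Flip random bits in $\{0,1\}^t$, and let $T$ be the strings with a majority of ones. A constant fraction of inputs have constant vulnerability and lie at distance $\Omega(\sqrt t)$ from $T$.
- Reversibility cannot be dropped. Let $P$ move in one direction around the cycle of $2t$ strings of the forms $1^i0^{t-i}$ and $0^i1^{t-i}$, and let $T$ be half of the cycle. Every input has constant vulnerability, but a constant fraction lie at distance $\Omega(t)$ from $T$.

In the setting of [7], Theorem 1 gives the following.

**Corollary 1.** Let $\pi$ be a product distribution, let $\varepsilon,\delta\le1/2$, and suppose $\pi(T)\ge\varepsilon$. For each integer $2\le k\le\sqrt n$, an attack succeeds with probability $1-2\delta$, changes $O(\ell^3n/k)$ words, and makes $O(\ell^2k^3/\varepsilon)$ expected queries. Here $\ell=\ln(48k/\varepsilon\delta)$.

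*Proof.* Let $P$ resample a random position. Its eigenvalues on mean-zero functions lie in $[0,1-1/n]$. Take $t=\lceil n\ln(2/\varepsilon\delta)\rceil$. The run length $N$ is at least $t$ with probability at least $1/e$. The function $\mathbb E[P^N\mathbf 1_T\mid N\ge t]$ is within $e^{-t/n}\le\varepsilon\delta/2$ of $\pi(T)$ in $L^2(\pi)$. By Chebyshev's inequality, $h(x)\ge\varepsilon/6$ except with probability $\delta$. Apply Theorem 1 with $p=\varepsilon/6$. ∎

Compared with [7], this loses logarithmic factors in the distance. In return, the query cost is polylogarithmic in $1/\delta$, and at a fixed modification rate it does not depend on $n$.

### D. Proof of Theorem 1

We first compute the acceptance probability and cost of one comparison (Lemma 2). We then derive a scalar inequality (Lemma 3) and combine it with reversibility to bound the length of the search (Lemma 4).

Let $q(x,y)$ be the probability that a proposal $y$ is accepted at $x$.

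**Lemma 2.** If $g(y)=0$, then $q(x,y)=0$. Otherwise,
$$q(x,y)=\frac{g(y)}{\sum_{j=0}^{L-1}(g(x)/g(y))^j}.$$
For all $x,y$,
$$q(x,y)-q(y,x)=g(y)-g(x),\qquad g(x)^Lq(x,y)=g(y)^Lq(y,x).\tag{1}$$
A comparison uses at most $2L-1$ queries in expectation.

*Proof.* The case $g(y)=0$ is immediate. Otherwise, the loop is entered with probability $g(y)$. Each pass raises the score with probability $g(y)/2$ and lowers it with probability $g(x)/2$. Put $r=g(x)/g(y)$. By the gambler's ruin formula, the score reaches $L$ from 1 with probability $w=1/\sum_{j<L}r^j$.

Thus $q(x,y)=g(y)^L/G$, where $G=\sum_{j<L}g(x)^jg(y)^{L-1-j}$ is symmetric in $x$ and $y$. Since $(g(y)-g(x))G=g(y)^L-g(x)^L$, both identities follow. They are trivial when both values vanish.

Given that the loop is entered, let $U_j$ be the expected number of steps from $j$ to $j+1$, with $U_L=0$. The expected number of steps from $j+1$ to $j$ is $rU_{j+1}$. For $1\le j<L$, the net number of upward crossings is 1 on acceptance and 0 otherwise. Hence $U_j=w+rU_{j+1}$, which gives $U_j=w\sum_{i<L-j}r^i\le1$.

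By Wald's identity, the expected number of passes is at most $2(L-1)/g(y)$. Multiplying by the entry probability and adding the first trial gives $2L-1$. ∎

Put $\theta=1/(2k)$.

**Lemma 3.** For all $x,y$, we have $\big(e^\theta g(y)-g(x)\big)q(y,x)\le\theta^2g(x)^2$.

*Proof.* We may assume that $g(x)>0$ and $e^\theta g(y)>g(x)$. Put $r=g(y)/g(x)$ and $z=\theta+\ln r>0$. The left side equals $g(x)^2(e^z-1)/\sum_{j<L}r^j$. Since $L>4k$, the arithmetic–geometric mean inequality gives
$$\sum_{j<L}r^j\ge4k\,r^{2k}=4k\,e^{2kz-1}.$$
Using $e^z-1\le ze^z$, we obtain
$$\frac{e^z-1}{\sum_{j<L}r^j}\le\frac{e\,z\,e^{-(2k-1)z}}{4k}\le\frac1{4k(2k-1)}\le\theta^2 .\qquad∎$$

For the analysis, run the iterations forever and let $X_0=x,X_1,\dots$ be the successive current texts. Let $\tau$ be the smaller of $M$ and the first index with $X_i\in T$. Let $A$ be the number of accepted moves in the first $\tau$ iterations, and define
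$$\Phi=\exp\Big(\theta A+\theta^2\sum_{i<\tau}g(X_i)\Big).$$

**Lemma 4.** $\displaystyle\sum_{x\notin T}\pi(x)\,g(x)^2\,\mathbb E_x[\Phi]\le3$.

*Proof.* Define $\tau_j$ and $A_j$ with $j$ in place of $M$, and let
$$v_j(x)=\mathbb E_x\Big[e^{\theta A_j}\prod_{i<\tau_j}\big(1-\theta^2g(X_i)\big)^{-1}\Big].$$
These functions are finite, at least 1, equal to 1 on $T$, and nondecreasing in $j$. Write $v=v_M$. Then $v(x)\ge\mathbb E_x[\Phi]$.

For $x\notin T$, conditioning on the first iteration gives
$$\big(1-\theta^2g(x)\big)v_{M+1}(x)=v(x)+\sum_yK(x,y)q(x,y)\big(e^\theta v(y)-v(x)\big).$$
Since $v_{M+1}\ge v$, it follows that
$$\sum_yK(x,y)q(x,y)\big(e^\theta v(y)-v(x)\big)\ge-\theta^2g(x)v(x).\tag{2}$$
For $x\in T$ the left side is nonnegative, so (2) holds everywhere.

Multiply (2) by $\pi(x)g(x)$ and sum over $x$. In the term containing $v(y)$, exchange $x$ and $y$ using the reversibility of $K$. This yields
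$$\sum_x\pi(x)v(x)\sum_yK(x,y)\big[e^\theta g(y)q(y,x)-g(x)q(x,y)\big]\ge-\theta^2\sum_x\pi(x)v(x)g(x)^2 .$$
By (1), the bracket equals
$$\big(e^\theta g(y)-g(x)\big)q(y,x)-g(x)\big(g(y)-g(x)\big).$$
Lemma 3 and $2\theta^2=1/(2k^2)$ therefore give
$$\sum_x\pi(x)v(x)g(x)\,(Kg-g)(x)\le\frac1{2k^2}\sum_x\pi(x)v(x)g(x)^2 .$$
Now apply Lemma 1, recalling that $v=1$ and $g\le1$ on $T$. We get
$$\frac1{2k^2}\sum_{x\notin T}\pi(x)v(x)g(x)^2\le\frac3{2k^2}\,\pi(T).\qquad∎$$

*Proof of Theorem 1.* Inputs in $T$ are returned at once. Let $\mathcal E$ be the event that $x\notin T$ and $h(x)\ge p$. On $\mathcal E$ we have $g(x)\ge p/2$. We exclude three further events, each of which occurs together with $\mathcal E$ with probability at most $\delta/4$.

1. The first is $\Phi\ge e^{2\ell}$. By Lemma 4 and Markov's inequality, the probability is at most $12p^{-2}e^{-2\ell}\le\delta/4$.
2. The second is that $g(X_i)<p/4$ for some $i<M$. By (1), the transition kernel $\Gamma$ of $(X_i)$ is reversible with respect to $\pi g^L$. If $g(x)\ge p/2$ and $g(y)<p/4$, then $\pi(x)\Gamma^i(x,y)\le2^{-L}\pi(y)\Gamma^i(y,x)$. Summing over $x,y,i$ bounds the probability by $M2^{-L}\le\delta/4$.
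3. The third is that one of the first $M$ proposals takes more than $m=\lceil(t/k^2)\ln(4M/\delta)\rceil$ steps of $P$. The geometric tail bounds its probability by $\delta/4$.

Outside these events, $A<4k\ell$ and $\tau p/4\le\sum_{i<\tau}g(X_i)<8k^2\ell$. Hence $\tau<M$, and the algorithm reaches $T$ before either limit in line 2. The distance traveled is at most $B=4k\ell m=O(\ell^2t/k)$.

It remains to schedule the queries. At each current text, launch $1,2,4,\dots$ iterations in successive phases, without exceeding the remaining iteration budget. When a phase contains an accepted proposal, keep the first one and discard the later iterations. Rejections do not change the current text, so the trajectory keeps its law. At most $2M$ comparisons are launched in total.

Within a comparison, the passes are independent and identically distributed. Draw them in batches of sizes $1,2,4,\dots$, which at most doubles their number. By Lemma 2, the total number $Q^*$ of queries has expectation $O(LM)=O(\ell^2k^3/p)$.

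There are $O(k\ell)$ accepted moves, $O(\log M)$ phases per move, and $O(1+\log Q^*)$ rounds per phase. By Jensen's inequality, the expected number of rounds is $O(\ell^3k)$. ∎

### E. Proof of Theorem 2

We build a language that looks like a tree around each text (Lemma 5), and hide a slowly varying Gaussian field on it. Random editing reaches the region where the field is high (Lemma 6). To reach it along a short path, an attack must select unusually large increments. Lemmas 7 and 8 show that every such selection is expensive.

**The language.** Let $D\ge8$ be a large absolute constant. The constant $C$ is chosen after $D$, and $c$ is chosen last. The hypotheses make $t$ and $\Lambda$ as large as we need. Put
$$b=2\lfloor t/k\rfloor,\qquad\rho=e^{-1/t},\qquad\lambda=\ln(1000Q).$$
Then $t/k\le b\le2t/k\le t$. Choose an integer $R\ge2t$ with $2Q\lambda D^b\rho^R\le0.001$.

Finite $D$-regular graphs of arbitrarily large girth exist [19]. Let $H$ be one with girth greater than $2R+1$, and fix a vertex $v_0$. Write $\oplus$ for symmetric difference.

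Let $\Omega$ consist of the edge sets $y$ whose set of odd-degree vertices is $\{v_0\}\oplus\{v\}$ for some vertex $v=v(y)$. The kernel $P$ toggles a uniformly random edge at $v(y)$, which moves $v(y)$ to the other end of that edge. This kernel is symmetric.

For $x,y\in\Omega$, the odd-degree vertices of $x\oplus y$ form the set $\{v(x)\}\oplus\{v(y)\}$. So $x\oplus y$ either contains a cycle or is a path from $v(x)$ to $v(y)$, possibly empty.

Given a coloring of the edges with $n$ colors, define the $i$-th word of $y$ to be its set of edges of color $i$. Then $P$ changes exactly one word.

**Lemma 5.** There is a coloring under which any two texts at distance at most $t/k$ satisfy $|x\oplus y|<b$.

*Proof.* Put $b_0=b/2$, and color the edges independently and uniformly. A path with $b$ edges receives at most $b_0$ colors with probability at most
$$\beta=\binom n{b_0}(b_0/n)^{2b_0}\le(e/C)^{b_0}.$$
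It shares an edge with fewer than $b^2D^b\le(4D^2)^{b_0}$ other such paths.

The Lovász local lemma [20] says that all bad events can be avoided if each has probability at most $\beta$, each is mutually independent of all but $d$ others, and $e\beta(d+1)\le1$. This applies once $C\ge30D^2$. Thus some coloring gives every path with $b$ edges more than $t/k$ colors. If $|x\oplus y|\ge b$, then $x\oplus y$ contains such a path. ∎

Fix this coloring and any input $x$. Write $|y|=|x\oplus y|$, and call $y$ *near* if $|y|\le R$. Near texts correspond to the paths from $v(x)$ of length at most $R$, and these paths form a rooted tree. For its first $R$ steps, the chain started at $x$ is simple random walk on that tree.

**The victim.** Let $Z$ be the centered Gaussian field on $\Omega$ with
$$\mathrm{Cov}(Z(y),Z(y'))=\rho^{|y\oplus y'|}.$$
This is a valid covariance, being a restriction of a tensor power of a positive definite $2\times2$ matrix.

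Let $2c_0$ be the probability that a standard Gaussian exceeds 11. Put $p_0=10p/c_0$, which is at most $1/2$ when $c$ is small. Given $Z$, place each $y$ in $T$ independently with probability $\varphi(Z(y))$, where
$$\varphi(z)=p_0\exp\big(-\lambda\max\{5-z,0\}\big).$$

**Lemma 6.** $\Pr[h(x)\ge p]\ge0.99$.

*Proof.* The run length lies in $[t,2t]$ with probability at least $e^{-1}-e^{-2}>1/5$. Let $Y$ be the endpoint of a run conditioned on this event, and let $\tilde h=\Pr[Y\in T\mid T]$. Then $h(x)\ge\tilde h/5$.

Each step moves away from the root with probability at least $7/8$. By Hoeffding's inequality, $\Pr[|Y|<t/2]\le e^{-t/32}$. Given $|Y|$, the text $Y$ is uniform on its level of the tree. For an independent copy $Y'$, it follows that $\Pr[Y=Y']\le2e^{-t/32}$. The two paths share their first edge with probability at most $1/D$.

Condition on $Z(x)=z$, where $|z|\le3$. If $y$ is near and $|y|\ge t/2$, then $Z(y)$ has mean at least $-3$ and variance at least $1-1/e$. Hence $\Pr[Z(y)\ge5]\ge2c_0$, and $\mathbb E\tilde h\ge c_0p_0$.

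If the paths of distinct near texts $y,y'$ do not share their first edge, then $|y\oplus y'|=|y|+|y'|$. In that case $Z(y)$ and $Z(y')$ are conditionally independent. Therefore
$$\mathrm{Var}(\tilde h)\le p_0^2/D+2p_0e^{-t/32}\le2p_0^2/D,$$
where we used $p_0\ge e^{-\Lambda}$ and $\Lambda\le t^{1/4}$.

For large $D$, Chebyshev's inequality gives $\tilde h\ge c_0p_0/2=5p$ with probability at least $0.995$. Finally, $\Pr[|Z(x)|>3]<0.003$. ∎

**Reduction to independent increments.** Let $E_b$ be the set of tree edges of depth at most $b$. For $e\in E_b$ of depth $j$, let $y_e$ be the text whose path ends with $e$, and let $y_e^-$ be its parent. Define
$$\xi_e=\rho^{-j}Z(y_e)-\rho^{-(j-1)}Z(y_e^-).$$
For near $y$, let $S(y)$ be the sum of $\xi_e$ over the edges of its path that lie in $E_b$. By telescoping,
$$Z(y)=\rho^{|y|}\big(Z(x)+S(y)\big)\qquad\text{when }|y|\le b.\tag{3}$$

**Lemma 7.** The $\xi_e$ are independent centered Gaussians with variance at most $\sigma^2:=15/t$. There is a field $W$, independent of them, such that

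- $Z(y)=W(y)+\rho^{|y|}S(y)$ for near $y$;
- $|Z(y)-W(y)|\le\rho^R\sum_{e\in E_b}|\xi_e|$ for all other $y$.

*Proof.* The texts $y_e$ and $y_e^-$ differ only in the edge $e$. Direct substitution gives
$$\mathrm{Cov}(\xi_e,Z(y))=\begin{cases}\rho^{-j}(1-\rho^2)\,\rho^{|y\oplus y_e|},&e\in x\oplus y,\\[2pt]0,&\text{otherwise.}\end{cases}$$
So $\xi_e$ is uncorrelated with every other increment of depth at most $j$. Its variance is $\rho^{-2j}(1-\rho^2)\le2e^2/t\le\sigma^2$.

Let $W(y)$ be the residual of $Z(y)$ after linear regression on the increments. For $e\in x\oplus y$, the coefficient of $\xi_e$ is $\rho^{j+|y\oplus y_e|}$, and all other coefficients vanish. By the triangle inequality this coefficient is at most $\rho^{|y|}$, with equality when $y$ is near. ∎

We may fix the attack's random bits and assume that it never repeats a query. Queries outside $\Omega$ reveal nothing.

Modify the experiment by answering each query that is not near with $W(y)$ in place of $Z(y)$. The function $\varphi$ is $\lambda$-Lipschitz, $|E_b|\le2D^b$, and $\mathbb E|\xi_e|\le1$. So the two experiments can be coupled to agree except with probability $2Q\lambda D^b\rho^R\le0.001$.

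From now on we work in the modified experiment and condition on $W$. An answer then depends on $\xi_e$ only if the query *passes through* $e$, meaning that it is near and its path contains $e$.

For an integer $r\ge1$ and a query $y$ through $e$, let $U_e(y)$ be the largest absolute sum of increments over at most $r$ consecutive edges of its path, starting at $e$. Edges outside $E_b$ contribute zero. The next lemma says that a few queries cannot steer this sum.

**Lemma 8.** Let $a\ge0$ be an integer and $\Delta>0$. Suppose that $\lambda\Delta\le1$ and $24\,a\,p_0\lambda^2r\sigma^2\le1$. Except with probability
$$Qb\sqrt{2(a+1)}\,\exp\big(-\Delta^2/(8r\sigma^2)\big),$$
we have $U_e(y)\le\Delta$ for every $e\in E_b$ and each of the first $a+1$ queries $y$ through $e$.

*Proof.* Index an edge by the first query $i\le Q$ that passes through it and by its depth $j\le b$. We bound the failure probability for each of these $Qb$ pairs.

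Condition on the first $i-1$ answers. They determine the edge $e$, if it exists. Let $F$ consist of $e$ and its descendants in $E_b$ of depth less than $j+r$. Condition also on the increments outside $F$. No earlier answer depends on the increments in $F$, so these retain their original law.

Stop the experiment when the attack chooses a query through $e$ with $U_e(y)>\Delta$, and call this event $\mathcal B$. Also stop when it chooses its $(a+1)$-st query through $e$, or terminates. The query that causes the stop is not answered.

Compare this with a reference experiment in which answers are computed as if the increments in $F$ were zero. There, the attack's choices are independent of those increments. The Gaussian maximal inequality gives
$$\Pr\nolimits_{\rm ref}[\mathcal B]\le2(a+1)\exp\big(-\Delta^2/(2r\sigma^2)\big).$$

At most $a$ answered queries distinguish the two experiments. For each, the arguments of $\varphi$ differ by at most $\Delta$. Hence the true and reference probabilities $\alpha,\alpha'\le p_0\le1/2$ of a positive answer satisfy
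$$\frac{(\alpha-\alpha')^2}{\alpha'(1-\alpha')}\le2p_0(e^{\lambda\Delta}-1)^2\le6p_0\lambda^2\Delta^2 .$$
The conditional second moment of each likelihood-ratio factor is one plus the quantity on the left. So the likelihood ratio of the stopped experiment has reference second moment at most $\exp(6ap_0\lambda^2\Delta^2)$. By the Cauchy–Schwarz inequality,
$$\Pr[\mathcal B]\le\sqrt{2(a+1)}\,\exp\Big(-\frac{\Delta^2}{4r\sigma^2}+3ap_0\lambda^2\Delta^2\Big).$$
By hypothesis, the second term in the exponent is at most $\Delta^2/(8r\sigma^2)$. ∎

*Proof of Theorem 2.* In each case we show that, except with probability $0.001$,
$$S(y)\le1\quad\text{for every queried }y\text{ with }|y|\le b.\tag{4}$$

This suffices. We have $Z(x)\le3$ except with probability $0.002$. Then (3) and (4) give $Z(y)\le4$ for all these queries. The probability that any near query with $Z(y)\le4$ receives a positive answer is at most $Qp_0e^{-\lambda}\le0.001$. By Lemma 5, no query with $|y|>b$ is a valid output. Including the coupling error, the success probability is below $0.01$.

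*Case (a).* Here $Q\le e^{3\Lambda/2}$, so $\lambda\le3\Lambda$. Set
$$J=\Big\lfloor\frac{k}{43200\Lambda}\Big\rfloor,\qquad r=\lceil b/J\rceil,\qquad a=\lfloor Q/J\rfloor,\qquad\Delta=\frac1{3J}.$$
For large $C$ we have $\Lambda\le J\le b$. Hence $\lambda\Delta\le1$ and $r\sigma^2\le60/(kJ)$. Moreover,
$$24\,a\,p_0\lambda^2r\sigma^2=O\Big(\frac{Qp\Lambda^2}{kJ^2}\Big)=O\Big(\frac{Qp\Lambda^4}{k^3}\Big),$$
which is at most 1 when $c$ is small. Also $\Delta^2/(8r\sigma^2)\ge k/(4320J)\ge10\Lambda$. The failure probability in Lemma 8 is therefore at most $2e^{4\Lambda-10\Lambda}\le0.001$.

Assume the conclusion of Lemma 8, and take a queried $y$ with $|y|\le b$. Let $e_1,e_2,\dots$ be its path. Let $N_j$ be the total number of queries through $e_j$, so that $Q\ge N_1\ge N_2\ge\dots\ge1$.

Starting at the root, cut the path into maximal segments $e_j,\dots,e_{j'}$ with $j'-j<r$ and $N_j-N_{j'}\le a$. At most $a$ queries pass through $e_j$ and miss $e_{j'}$. So one of the first $a+1$ queries through $e_j$ contains the whole segment. By Lemma 8, the increments on that segment sum to at most $\Delta$.

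Every segment except the last either has length $r$ or satisfies $N_j-N_{j'+1}\ge a+1$. The number of segments is thus at most
$$\frac br+\frac Q{a+1}+1\le3J .$$
Hence $S(y)\le3J\Delta=1$, which proves (4).

*Case (b).* Suppose the attack uses at most $m$ rounds, and put $\omega=\ln(1000Qb^2)$. Call a subpath of a near query *fresh* if it lies in $E_b$ and no query of an earlier round passed through any of its edges.

Given the earlier rounds, the current queries are fixed, and the increments on their fresh subpaths retain their original law. There are at most $Qb^2$ such subpaths in the whole run. By the Gaussian tail bound, except with probability $0.001$, every fresh subpath of length $r$ has sum at most $\sigma\sqrt{2r\omega}$.

Take a queried $y$ with $|y|\le b$, and label each edge of its path by the first round in which a query passed through it. The labels are nondecreasing along the path, so they split it into at most $m$ segments. Each segment is a fresh subpath of a query that first passed through its last edge. By the Cauchy–Schwarz inequality,
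$$S(y)\le\sigma\sqrt{2\omega mb}\le\sqrt{60\,\omega m/k}.$$
Since $\omega=O(\ln(Qt))$, this is at most 1 when $m\le ck/\ln(Qt)$ and $c$ is small. This proves (4) in case (b). Together with Lemma 6, the theorem follows. ∎

## IV. Conclusion and Discussion

For reversible substitution and stationary inputs, we have determined the worst-case price of improving on random editing, up to logarithmic factors. In the range covered by both theorems, changing $k$ times fewer words costs a factor of $k^3$ in queries and takes $k$ rounds. A local search attains both bounds without scores or submodularity.

The results have limits. We report no experiments, and we count only queries to the victim. Each trial also takes about $t$ steps of the substitution model. The lower bound uses an enormous vocabulary and an artificial victim, so it does not establish the same cost for neural classifiers, independent words or rapidly mixing kernels.

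These limits suggest three directions. The first is to find which properties of a language lower the exponent 3. The second is to determine the optimal number of calls to the substitution model. The third is to quantify how much irreversibility the speed-up can tolerate.

For defenders, Theorem 1 shows that hiding scores cannot stop an attack with few changed words when random editing already succeeds. It also makes the vulnerability $h$, which can be estimated by sampling, a natural quantity to reduce during training.
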